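\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short convergence proof for the steering exact penalty DCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dolgopolik's theorem on the steering exact penalty DCA for
nonsmooth DC problems with inequality constraints: if the iterates converge to a point
satisfying linearised Slater's condition, then the penalty parameter is bounded and the
limit is feasible and critical. The proof rests on one convexity inequality, which bounds
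the penalty parameter in terms of the next iterate. It uses no error bounds and shows that
the coercivity assumption of the original theorem is unnecessary. We also extend the
theorem to bounded sequences of iterates, recover the other convergence theorems for the
method, and illustrate the role of the assumptions by two examples.
\end{abstract}

\section{Introduction}

The DCA minimises a DC (Difference of Convex) function by repeatedly minimising its convex
majorants; see the survey \cite{LeThiPhamDinh}. When the constraints are DC as well and no
feasible point is known, it is usually applied to a penalty function, as in
\cite{LippBoyd,Ye}. One then needs a rule for increasing the penalty parameter, and a
central task of the convergence analysis is to show that the increases eventually stop.

The steering rules of Byrd et al.\ \cite{BNW,BLN} choose this parameter by solving the
subproblem several times per iteration, until enough progress towards feasibility is made.
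They were brought to DC optimisation by Strekalovsky \cite{Strekalovsky}, and the resulting
method was revised and analysed by Dolgopolik \cite{D}. That analysis culminates in the
following result \cite[Thm.~3.10]{D}. Suppose that there are no equality constraints, the
objective is coercive on the feasible set, and the iterates converge to a point at which
linearised Slater's condition holds. Then the penalty parameter is bounded, and the limit
is feasible and critical.

The proof in \cite{D} shows that the penalty subproblems are exact uniformly over a
neighbourhood of the limit and over all choices of subgradients. This involves a uniform
Slater condition, a uniform error bound, existence and uniform boundedness of solutions of
the linearised problems, and a Lipschitz penalisation result. Feasibility and criticality
are then deduced from two separate convergence theorems. We know of no other proof. A
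related exactness result for cone constraints \cite{Dcone} also assumes coercivity, and the
extension of the method to optimal control \cite{Dcontrol} leaves the boundedness of the
parameter aside. For other updating rules there is a short argument: one divides the
optimality condition of the subproblem by the parameter and passes to the limit (see, e.g.\
\cite[Prp.~3]{Ye}). It uses the fact that the solutions which trigger an increase are close
to the current iterates. Under steering rules such solutions are discarded, and the
hypotheses do not say where they lie.

The main goal of this paper is to prove the theorem directly and without coercivity. We
join an infeasible solution of the subproblem to a Slater point by a segment and take a
feasible point on that segment. This device is due to Zangwill \cite{Zangwill}. For a convex
programme it leads to the classical exactness threshold, namely the objective gap at a
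Slater point divided by the Slater margin (see also \cite{Mangasarian}). Our observation is
that the method itself supplies the lower bound on the optimal value needed to estimate this
gap: it is the objective value at the \emph{next iterate}. As a result, one does not have to
locate the discarded points or solve the linearised problems. Uniform exactness is bypassed,
and it can actually fail under our assumptions. Feasibility and criticality then take one
passage to the limit each.

Section~\ref{sect:Critical} fixes notation and recalls the notions of criticality.
Section~\ref{sect:Method} describes the method and proves the main theorem
(Subsection~\ref{subsect:Main}). The remaining convergence theorems of \cite{D}, which allow
equality constraints, are derived afterwards in Subsection~\ref{subsect:General}.
Section~\ref{sect:Examples} contains two examples. No result of \cite{D} is assumed.

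\section{Critical points and convex majorants}
\label{sect:Critical}

Let $A \subseteq \mathbb{R}^d$ be closed and convex, $\mathcal{I}$ and $\mathcal{E}$ be
disjoint finite sets of positive integers, and $f_k = g_k - h_k$ with convex
$g_k, h_k \colon \mathbb{R}^d \to \mathbb{R}$ for
$k \in \{0\} \cup \mathcal{I} \cup \mathcal{E}$. We consider the problem
\[
  \text{minimise } f_0(x) \quad \text{subject to} \quad
  f_i(x) \le 0, \ i \in \mathcal{I}, \quad f_j(x) = 0, \ j \in \mathcal{E}, \quad x \in A.
  \tag{$\mathcal{P}$}
\]
Its penalty term and penalty function are
\[
  \varphi = \sum_{i \in \mathcal{I}} \max\{f_i, 0\} + \sum_{j \in \mathcal{E}} |f_j|,
  \qquad \Phi_c = f_0 + c\varphi .
\]
A collection $V$ of subgradients $v_k \in \partial h_k(x)$,
$k \in \{0\} \cup \mathcal{I} \cup \mathcal{E}$, and $w_j \in \partial g_j(x)$,
$j \in \mathcal{E}$, is called \emph{admissible} at $x$. The pair $(x, V)$ defines the
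following convex functions of $z$:
\begin{gather*}
  F_k(z) = g_k(z) - h_k(x) - \langle v_k, z - x \rangle, \qquad
  G_j(z) = h_j(z) - g_j(x) - \langle w_j, z - x \rangle, \\
  \Gamma(z) = \sum_{i \in \mathcal{I}} \max\{F_i(z), 0\}
            + \sum_{j \in \mathcal{E}} \max\{F_j(z), G_j(z)\}, \qquad
  Q(z, c) = F_0(z) + c\,\Gamma(z).
\end{gather*}
By the subgradient inequality,
\begin{equation} \label{eq:Majorant}
  F_k \ge f_k, \quad G_j \ge -f_j, \quad \Gamma \ge \varphi, \quad Q(\cdot, c) \ge \Phi_c,
  \quad \text{with equalities at } z = x .
\end{equation}
We write $F_{nk}, \Gamma_n, Q_n$ for the functions defined by a pair $(x_n, V_n)$, and
$F_{*k}, \Gamma_*, Q_*$ for those defined by $(x_*, V_*)$.

A finite convex function on $\mathbb{R}^d$ is continuous, and its subdifferential has closed
graph and is bounded on bounded sets \cite[Crlr.~10.1.1, Thms.~24.4 and 24.7]{Rockafellar}.
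Hence, if points $x_n \in A$ are bounded along an infinite set of indices and $V_n$ is
admissible at $x_n$, then this set has an infinite subset $N$ such that
\begin{equation} \label{eq:Limit}
  (x_n, V_n) \to (x_*, V_*) \text{ along } N, \qquad
  x_* \in A, \quad V_* \text{ is admissible at } x_* .
\end{equation}
The formulas for $F_k$, $\Gamma$ and $Q$ are jointly continuous in $(z, x, V)$, so one can
pass to the limit in them along $N$.

\begin{definition}[\cite{D}]
A point $x_* \in A$ is \emph{critical for $\varphi$} if it minimises $\Gamma_*$ on $A$ for
some admissible $V_*$. It is a \emph{generalised critical point} for $c > 0$ if it minimises
$Q_*(\cdot, c)$ on $A$ for some admissible $V_*$. It is \emph{critical for $(\mathcal{P})$}
if it is feasible and there are admissible subgradients $v_k, w_j$ and numbers
$\lambda_i, \mu_j, \nu_j \ge 0$ with $\lambda_i f_i(x_*) = 0$, $i \in \mathcal{I}$, such that
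\begin{align*}
  0 \in \partial g_0(x_*) - v_0
  &+ \sum_{i \in \mathcal{I}} \lambda_i \big(\partial g_i(x_*) - v_i\big) \\
  &+ \sum_{j \in \mathcal{E}} \Big( \mu_j \big(\partial g_j(x_*) - v_j\big)
     + \nu_j \big(\partial h_j(x_*) - w_j\big) \Big) + N_A(x_*),
\end{align*}
where $N_A(x_*)$ is the normal cone to $A$ at $x_*$.
\end{definition}

We need only the following routine half of \cite[Lemma~2.2]{D}.

\begin{lemma} \label{lem:Multipliers}
A feasible generalised critical point is critical for $(\mathcal{P})$.
\end{lemma}

\begin{proof}
At such a point $0 \in \partial Q_*(\cdot, c)(x_*) + N_A(x_*)$
\cite[Thm.~27.4]{Rockafellar}. For finite convex functions the subdifferential of a sum is
the sum of the subdifferentials, and that of a finite maximum is the convex hull of the
subdifferentials of the active functions \cite[Sect.~VI.4]{HUL}. Take as multipliers the
weights of the resulting convex combinations multiplied by $c$. If $f_i(x_*) < 0$, then
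$F_{*i}$ is inactive in $\max\{F_{*i}, 0\}$, so $\lambda_i = 0$.
\end{proof}

\section{Steering exact penalty DCA}
\label{sect:Method}

\subsection{A description of the algorithm}

Fix $x_0 \in A$, $c_0 > 0$, $\varepsilon_{feas} > 0$ and $\eta_1, \eta_2 \in (0, 1)$, and
denote $m_n = \min_A \Gamma_n$. On iteration $n$ the letter $z$ stands for a minimiser of
$Q_n(\cdot, c)$ on $A$ for the current value of $c$. It is recomputed after each increase of
$c$. We call all these minimisers, including the last one, the \emph{trial points} of the
iteration. Since $\Gamma_n(x_n) = \varphi(x_n)$, iteration $n$ of
\cite[Algorithmic Pattern~1]{D} reads as follows.\footnote{Our $Q$ differs from the one in
\cite{D} by the constant $h_0(x)$, which affects neither the minimisers nor the tests. A few
displays in \cite{D} have the misprint $+\langle v_i, \cdot \rangle$ for
$-\langle v_i, \cdot \rangle$; the proofs there use the minus sign.}

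\begin{description}
\item[Step 1.] Choose $V_n$ admissible at $x_n$, put $c = c_n$ and compute $z$. If
$\Gamma_n(z) = 0$, go to Step~4.

\item[Step 2.] If $m_n < \varphi(x_n)$, go to Step~3. Otherwise increase $c$ until
$\Gamma_n(z) \le m_n + \varepsilon_{feas}$, and go to Step~4.

\item[Step 3.] Increase $c$ until
\begin{equation} \label{eq:Step3}
  \varphi(x_n) - \Gamma_n(z) \ge \eta_1 \big(\varphi(x_n) - m_n\big).
\end{equation}

\item[Step 4.] Increase $c$ until
\begin{equation} \label{eq:Step4}
  Q_n(x_n, c) - Q_n(z, c) \ge \eta_2\, c\, \big(\varphi(x_n) - \Gamma_n(z)\big).
\end{equation}
Put $x_{n+1} = z$ and $c_{n+1} = c$.
\end{description}

We keep the standing conventions of \cite{D}. All subproblems have solutions, $c$ is not
increased if the relevant test already holds, and an increase means multiplication by a fixed
$\rho > 1$ or addition of a fixed $\rho > 0$. Thus $\{c_n\}$ either tends to $+\infty$ or is
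eventually constant. Below, $\{x_n\}$ and $\{c_n\}$ are infinite sequences generated by the
method.

\subsection{Boundedness of the penalty parameter}
\label{subsect:Main}

Throughout this subsection $\mathcal{E} = \emptyset$.

\begin{definition}[\cite{D}]
\emph{Linearised Slater's condition} holds at $x_*$ if for every $V_*$ admissible at $x_*$
there is $y \in A$ with $F_{*i}(y) < 0$ for all $i \in \mathcal{I}$.
\end{definition}

Our main result is \cite[Thm.~3.10]{D} with the coercivity assumption removed.

\begin{theorem} \label{thrm:Main}
Let $\mathcal{E} = \emptyset$, and let $\{x_n\}$ converge to a point $x_*$ at which
linearised Slater's condition holds. Then $\{c_n\}$ is bounded, and $x_*$ is feasible and
critical for $(\mathcal{P})$.
\end{theorem}

The boundedness is established in two lemmas. The first concerns a single iteration and says
that a trial point can violate the linearised constraints only while the parameter is small.

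\begin{lemma} \label{lem:Segment}
Let $y \in A$ and $\varkappa > 0$ satisfy $F_{ni}(y) \le -\varkappa$ for all
$i \in \mathcal{I}$. If $\Gamma_n(z) > 0$ for some trial point $z$ of iteration $n$, then
\begin{equation} \label{eq:Key}
  c_n \varkappa \le F_{n0}(y) - f_0(x_{n+1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $c \ge c_n$ be the parameter for which $z$ was computed, and put
\[
  \gamma = \Gamma_n(z), \qquad p = \frac{\varkappa z + \gamma y}{\varkappa + \gamma} \in A .
\]
For each $i \in \mathcal{I}$ one has $F_{ni}(z) \le \gamma$, so by convexity
$(\varkappa + \gamma) F_{ni}(p) \le \varkappa\gamma - \gamma\varkappa = 0$. Thus
$\Gamma_n(p) = 0$. Comparing each of the minimisers $z$ and $x_{n+1}$ with $p$, we get
\[
  F_{n0}(z) + c\gamma \le F_{n0}(p), \qquad
  f_0(x_{n+1}) \le Q_n(x_{n+1}, c_{n+1}) \le F_{n0}(p).
\]
The convexity of $F_{n0}$ and the first comparison give
\[
  (\varkappa + \gamma) F_{n0}(p) \le \varkappa F_{n0}(z) + \gamma F_{n0}(y)
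  \le \varkappa F_{n0}(p) - c\varkappa\gamma + \gamma F_{n0}(y).
\]
Since $\gamma > 0$, this means that $c\varkappa \le F_{n0}(y) - F_{n0}(p)$. The second
comparison now yields \eqref{eq:Key}.
\end{proof}

\begin{lemma} \label{lem:Bounded}
If $\{x_n\}$ is bounded and linearised Slater's condition holds at each of its limit points,
then $\{c_n\}$ is eventually constant.
\end{lemma}

\begin{proof}
Suppose that $c_n \to +\infty$. Call iteration $n$ \emph{exact} if $\Gamma_n$ vanishes at all
its trial points. As in \cite{D}, if iterations $n - 1$ and $n$ are exact, then
$c_{n+1} = c_n$. Indeed, $\varphi(x_n) \le \Gamma_{n-1}(x_n) = 0$ and iteration $n$ goes from
Step~1 to Step~4, where the right-hand side of \eqref{eq:Step4} is zero and the left-hand
side is nonnegative.

Hence infinitely many iterations are not exact. Choose among them a set $N$ as in
\eqref{eq:Limit}. By linearised Slater's condition there are $y \in A$ and $\varkappa > 0$
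with $F_{*i}(y) < -\varkappa$ for all $i \in \mathcal{I}$. Then Lemma~\ref{lem:Segment}
applies to all large $n \in N$. But the right-hand side of \eqref{eq:Key} is bounded along
$N$, while the left-hand side tends to $+\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Main}]
By Lemma~\ref{lem:Bounded} there is $c$ such that $c_n = c$ for all large $n$. For these $n$
the only trial point is $x_{n+1}$. Take $N$ and $V_*$ as in \eqref{eq:Limit}, and $y \in A$
with $F_{*i}(y) < 0$ for all $i \in \mathcal{I}$.

Suppose that $\varphi(x_*) > 0$. For large $n \in N$ one has
$m_n = \Gamma_n(y) = 0 < \varphi(x_n)$, so $x_{n+1}$ has passed the test of Step~1 or that of
Step~3. In either case
\[
  \varphi(x_{n+1}) \le \Gamma_n(x_{n+1}) \le (1 - \eta_1)\,\varphi(x_n).
\]
In the limit $\varphi(x_*) \le (1 - \eta_1)\varphi(x_*)$, which is absurd. Thus $x_*$ is
feasible.

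Finally, for any $x \in A$ the inequality $Q_n(x_{n+1}, c) \le Q_n(x, c)$ gives
$Q_*(x_*, c) \le Q_*(x, c)$ in the limit along $N$. By Lemma~\ref{lem:Multipliers}, $x_*$ is
critical for $(\mathcal{P})$.
\end{proof}

\subsection{Convergence to critical points in the general case}
\label{subsect:General}

The main theorem is now proved. We next allow equality constraints and sequences that do not
converge, and begin with the infeasibility measure. Denote
$r_n = \varphi(x_n) - \Gamma_n(x_{n+1})$. By \eqref{eq:Majorant},
$r_n \le \varphi(x_n) - \varphi(x_{n+1})$.

\begin{theorem} \label{thrm:Infeasibility}
If $\limsup r_n \le 0$, in particular if $\{\varphi(x_n)\}$ converges, then every limit point
of $\{x_n\}$ is critical for $\varphi$.
\end{theorem}

\begin{proof}
Let $z, z'$ be trial points for parameters $c < c'$. Adding $Q_n(z, c) \le Q_n(z', c)$ and
$Q_n(z', c') \le Q_n(z, c')$ gives the well-known inequality $\Gamma_n(z') \le \Gamma_n(z)$.
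So a test passed on Step~1 or Step~3 still holds after Step~4, and therefore
$r_n \ge \eta_1(\varphi(x_n) - m_n)$ whenever $m_n < \varphi(x_n)$.

Given a limit point $x_*$, take $N$ and $V_*$ as in \eqref{eq:Limit}. If
$\Gamma_*(x) < \Gamma_*(x_*) = \varphi(x_*)$ for some $x \in A$, then
$r_n \ge \eta_1(\varphi(x_n) - \Gamma_n(x))$ for large $n \in N$. The right-hand side has a
positive limit along $N$, contrary to the assumption.
\end{proof}

This contains both \cite[Thm.~3.6]{D}, where $\{x_n\}$ converges, and \cite[Thm.~3.7]{D},
where the positive parts of the increments of $\varphi(x_n)$ are summable. In the latter case
$\{\varphi(x_n)\}$ converges, because subtracting the partial sums of that series leaves a
nonincreasing sequence that is bounded below.

The next theorem contains \cite[Thm.~3.8]{D}, where some $\Phi_{c_n}$ is assumed to be
bounded below on $A$, and adds criticality for $\varphi$ to its conclusions. The proof is the
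usual descent argument for the DCA. The addition comes from the test \eqref{eq:Step4},
following the use of the analogous test for smooth problems in \cite{BLN}.

\begin{theorem} \label{thrm:Criticality}
Let $\{c_n\}$ be bounded with limit $c$, and let $\{\Phi_c(x_n)\}$ be bounded below. Then:
\begin{enumerate}
\item $\Phi_{c_n}(x_{n+1}) - \Phi_{c_n}(x_n) \to 0$;
\item $\|x_{n+1} - x_n\| \to 0$, provided $h_0$ is strongly convex;
\item every limit point of $\{x_n\}$ is a generalised critical point for $c$ and is critical
for $\varphi$;
\item every feasible limit point of $\{x_n\}$ is critical for $(\mathcal{P})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For large $n$ one has $c_n = c$, and by \eqref{eq:Majorant} for all $x \in A$
\begin{equation} \label{eq:Descent}
  \delta_n := \Phi_c(x_n) - \Phi_c(x_{n+1})
  \ge Q_n(x_n, c) - Q_n(x_{n+1}, c) \ge Q_n(x_n, c) - Q_n(x, c).
\end{equation}
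Taking $x = x_n$ shows that $\delta_n \ge 0$. Hence $\{\Phi_c(x_n)\}$ converges and
$\delta_n \to 0$, which is statement~1. If $h_0$ is strongly convex, then
$Q_n(z, c) \ge \Phi_c(z) + \sigma\|z - x_n\|^2$ for a fixed $\sigma > 0$ and all $z$. So
$\delta_n \ge \sigma\|x_{n+1} - x_n\|^2$, and statement~2 follows.

For a limit point $x_*$, passing to the limit in \eqref{eq:Descent} along $N$ from
\eqref{eq:Limit} gives $Q_*(x_*, c) \le Q_*(x, c)$ for all $x \in A$. By \eqref{eq:Step4} and
\eqref{eq:Descent} one also has $\eta_2 c\, r_n \le \delta_n$, so
Theorem~\ref{thrm:Infeasibility} applies. This proves statement~3, and
Lemma~\ref{lem:Multipliers} gives statement~4.
\end{proof}

\begin{corollary}
Let $\mathcal{E} = \emptyset$, let $\{x_n\}$ be bounded, and let linearised Slater's
condition hold at each of its limit points. Then $\{c_n\}$ is bounded, and all limit points
are feasible and critical for $(\mathcal{P})$.
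\end{corollary}

\begin{proof}
Theorem~\ref{thrm:Criticality} applies by Lemma~\ref{lem:Bounded} and the continuity of
$\Phi_c$. Thus a limit point $x_*$ minimises some $\Gamma_*$ on $A$. By linearised Slater's
condition this minimum is zero, so $\varphi(x_*) = \Gamma_*(x_*) = 0$. It remains to use
statement~4.
\end{proof}

\begin{remark}
The proofs above concern a sequence that the method has generated. For completeness, let us
check that its loops always terminate \cite[Thm.~3.4]{D}. If $\widehat{x}$ minimises
$\Gamma_n$ on $A$, then a trial point $z$ for $c \ge c_n$ satisfies
\[
  \min_A Q_n(\cdot, c_n) + (c - c_n)\Gamma_n(z) \le Q_n(z, c)
  \le F_{n0}(\widehat{x}) + c\, m_n .
\]
Hence $\Gamma_n(z) \to m_n$ as $c \to +\infty$, which settles Steps~2 and~3. Put
$\Delta = \varphi(x_n) - m_n \ge 0$. The right-hand side of \eqref{eq:Step4} is at most
$\eta_2 c\Delta$, and the left-hand side is at least
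$\max\{0,\, c\Delta + f_0(x_n) - F_{n0}(\widehat{x})\}$. So \eqref{eq:Step4} holds for all
large $c$.
\end{remark}

\section{Examples}
\label{sect:Examples}

The first example shows that linearised Slater's condition cannot be dropped from
Theorem~\ref{thrm:Main}. The second shows that uniform exactness \cite[Lemma~3.11]{D}, on
which the original proof is built, can fail once coercivity is removed.

\begin{example}
Let $A = \mathbb{R}$, $\mathcal{I} = \{1\}$, $\mathcal{E} = \emptyset$, $g_0(x) = -x$,
$g_1(x) = x^2$ and $h_0 = h_1 = 0$. The trial point for the parameter $c$ is $1/(2c)$, and
$m_n = 0$. For $n \ge 1$ the first trial point is $x_n = 1/(2c_n)$ itself, and it violates
\eqref{eq:Step3}. Hence $c_n \to +\infty$ and $x_n \to 0$. The limit is feasible but not
critical.
\end{example}

\begin{example}
Let $A = \mathbb{R}^2$, $\mathcal{I} = \{1\}$, $\mathcal{E} = \emptyset$, $g_0 = h_1 = 0$ and
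\[
  h_0(a, b) = a + \max\{0, -b\}, \qquad g_1(a, b) = \sqrt{a^2 + b^2} - b - 1 .
\]
Linearised Slater's condition holds everywhere, since $g_1(0, 0) < 0$. At the feasible point
$x_* = (1, 0)$ take the subgradient $v_0 = (1, -s)$ with $s \in (0, 1]$. Then
\[
  Q_*\big((a, b), c\big) = -a + sb + c \max\{g_1(a, b), 0\}.
\]
For $s = 1$ and $c = 2$ this equals $\sqrt{a^2 + b^2} - a - 1 + |g_1(a, b)|$, whose only
minimiser is $x_*$. With these choices the method started at $x_*$ stays there, and the
assumptions of Theorem~\ref{thrm:Main} hold.

Now let $s \in (0, 1]$ be arbitrary and $c = (1 + s^2)/(2s)$, so that $u = (1, c - s)$ has
Euclidean norm $c$. For $z = (a, b)$,
\[
  Q_*(z, c) \ge -a + sb + c\, g_1(z) = c\|z\| - \langle u, z \rangle - c \ge -c .
\]
Both inequalities are equalities at $z = tu$ with $t > 1/s$, where $g_1(z) = ts - 1 > 0$.
Letting $s \to 0$, we find penalty subproblems at $x_*$ with arbitrarily large $c$ that have
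infeasible minimisers. Thus no single threshold makes all these subproblems exact.
\end{example}

\begin{thebibliography}{99}

\bibitem{BLN} R.H. Byrd, G. L\'opez-Calva, and J. Nocedal. A line search exact penalty method
using steering rules. \emph{Math. Program.}, 133:39--73, 2012.

\bibitem{BNW} R.H. Byrd, J. Nocedal, and R.A. Waltz. Steering exact penalty methods for
nonlinear programming. \emph{Optim. Methods Softw.}, 23:197--213, 2008.

\bibitem{D} M.V. Dolgopolik. Steering exact penalty DCA for nonsmooth DC optimisation
problems with equality and inequality constraints. arXiv:2107.01433, 2021.

\bibitem{Dcone} M.V. Dolgopolik. DC semidefinite programming and cone constrained DC
optimization: theory and local search methods. arXiv:2102.01481, 2021.

\bibitem{Dcontrol} M.V. Dolgopolik. An adaptive exact penalty method for nonsmooth optimal
control problems with nonsmooth nonconvex state and control constraints. arXiv:2302.09343,
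2023.

\bibitem{HUL} J.-B. Hiriart-Urruty and C. Lemar\'echal. \emph{Convex Analysis and
Minimization Algorithms I}. Springer, Berlin, 1993.

\bibitem{LeThiPhamDinh} H.A. Le Thi and T. Pham Dinh. DC programming and DCA: thirty years of
developments. \emph{Math. Program.}, 169:5--68, 2018.

\bibitem{LippBoyd} T. Lipp and S. Boyd. Variations and extension of the convex--concave
procedure. \emph{Optim. Eng.}, 17:263--287, 2016.

\bibitem{Mangasarian} O.L. Mangasarian. Sufficiency of exact penalty minimization.
\emph{SIAM J. Control Optim.}, 23:30--37, 1985.

\bibitem{Rockafellar} R.T. Rockafellar. \emph{Convex Analysis}. Princeton University Press,
Princeton, 1970.

\bibitem{Strekalovsky} A.S. Strekalovsky. Local search for nonsmooth DC optimization with DC
equality and inequality constraints. In \emph{Numerical Nonsmooth Optimization}, pages
229--261. Springer, Cham, 2020.

\bibitem{Ye} J.J. Ye, X. Yuan, S. Zeng, and J. Zhang. Difference of convex algorithms for
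bilevel programs with applications in hyperparameter selection. arXiv:2102.09006, 2021.

\bibitem{Zangwill} W.I. Zangwill. Non-linear programming via penalty functions.
\emph{Management Sci.}, 13:344--358, 1967.

\end{thebibliography}

\end{document}
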